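\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\diver}{\mathop{\rm div}}
\newtheorem{remark}[theorem]{Remark}

\title{The critical growth of local couplings in quadratic mean field games with arbitrarily many populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Second order mean field games with one population have weak solutions when the local coupling is merely continuous and bounded from below. We determine what remains of this fact for several populations, in the case of quadratic Hamiltonians on the torus, a finite horizon and bounded initial densities. If the couplings are continuous, bounded from below and grow at most like $|m|^\alpha$ with $\alpha<4$, a bounded solution exists in every dimension, without monotonicity, potential structure or smallness. For every $\alpha>4$ and every dimension, we construct a game with a large finite number of populations and continuous nonnegative couplings growing at most like $|m|^\alpha$ which has no equilibrium with finite costs, and no weak solution with value functions bounded from below. The case $\alpha=4$ is left open.
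\end{abstract}

\section{Introduction}
Mean field games were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} to describe Nash equilibria among very many small players. In models of pedestrian flows \cite{LW} or of segregation \cite{ABC}, the players form several populations with different goals, and each player reacts to the densities at his own position. With quadratic control costs, this leads to the following system in $Q=(0,T)\times\T^d$, for $i=1,\dots,K$:
\begin{align}
-\partial_tu_i-\nu_i\Delta u_i+\tfrac12|Du_i|^2&=F_i(t,x,m),\label{hj}\\
\partial_tm_i-\nu_i\Delta m_i-\diver(m_iDu_i)&=0,\label{fp}\\
m_i(0)=m_{i,0},\qquad u_i(T)&=g_i.\label{bc}
\end{align}
Here $\T^d=\R^d/\Z^d$, $\nu_i>0$, $m=(m_1,\dots,m_K)$, and we set $|m|=\sum_im_i$.

For $K=1$, existence requires no upper bound on the coupling. Achdou and Porretta \cite{AP}, working in dimension two with Hamiltonians of at most quadratic growth, proved that a finite difference scheme converges along subsequences to a weak solution whenever $F=F(m)$ is continuous and bounded from below; see also \cite{Po}, and \cite{CLLP} for the quadratic Hamiltonian. Their basic estimate comes from testing the Bellman equation with the density minus a constant. For several populations and $F_i\ge0$, the same computation gives
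\begin{equation}\label{basic}
\int_Qm_i\bigl(|Du_i|^2+F_i\bigr)\le C+C\int_QF_i .
\end{equation}
If $K=1$, the last term can be absorbed, because $F$ is large only where $m$ is large. If $K\ge2$, a population can impose a cost that it does not pay. For $F_i\le C(1+|m|)^\alpha$, the Gagliardo--Nirenberg inequality then closes (\ref{basic}) only when $\alpha<1+2/d$.

Stationary systems with several populations are studied in \cite{C,CV}, evolutive ones with bounded local costs in \cite{ABC}, and the behavior near stationary states in \cite{GKM}. The regularity methods of \cite{CT,CGo}, developed for one population, lead to growth conditions which deteriorate with the dimension. Non-existence is known for aggregative couplings which are unbounded from below \cite{CGh}. To our knowledge, it was not known whether nonnegative couplings always admit an equilibrium.

We show that they do not, and that the threshold does not depend on the dimension. For continuous couplings which are bounded from below, (\ref{hj})--(\ref{bc}) has a bounded solution if $\alpha<4$, whatever $K$, $d$ and $T$. For each $\alpha>4$, it may have no solution when $K$ is large enough. The precise statements are in \S~\ref{s:main}.

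The exponent has a simple explanation. A population of unit mass which forms a flat wall of thickness $\ell$ has density $1/\ell$. Keeping the wall thin while it sweeps the torus in a time $\tau$ costs about $\tau/\ell^2+1/\tau\ge2/\ell$. Another player pays about $\ell^{1-\alpha/2}$ to cross it. When $\alpha>4$, walls can therefore force other populations to build thinner and faster walls.

For $\alpha<4$, we replace the constant test density of \cite{AP} by one which gives way to the crowd. It is built from the partial balayage of the crowd, a classical construction of potential theory \cite{Sa,GS}. The key point, Lemma~\ref{l:bal}, is that the speed of the balayage in $H^{-1}$ is controlled by the kinetic energy of the crowd. We combine this with a cut-off of the highest densities, modeled on estimates of parabolic capacity \cite{Pi}, and with a propagation of measure in the manner of De Giorgi and Moser \cite{Mo}. This is done in \S~\ref{s:est} and \S~\ref{s:ex}. The games without solution are constructed in \S~\ref{s:non}.

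\section{The problem with a given cost}\label{s:lin}
\paragraph{Hopf--Cole transformation}
Consider one population, drop the index $i$, and replace $F$ by a bounded function $V(t,x)$. As in \cite{CLLP,Gu}, a solution is given by $u=-2\nu\log\phi$ and $m=\phi\psi$, where
\begin{equation}\label{hc}
\begin{aligned}
-\partial_t\phi-\nu\Delta\phi+\tfrac1{2\nu}V\phi&=0,&\qquad\phi(T)&=e^{-g/2\nu},\\
\partial_t\psi-\nu\Delta\psi+\tfrac1{2\nu}V\psi&=0,&\psi(0)&=m_0/\phi(0).
\end{aligned}
\end{equation}
We denote this density by $m[V]$. Suppose that $g$ and $m_0$ are smooth. By parabolic compactness, if $V_n\to V$ weakly-$*$ in $L^\infty(Q)$, then $m[V_n]\to m[V]$ uniformly. The fundamental solutions of (\ref{hc}) also converge, uniformly for time differences bounded away from zero.

\paragraph{Optimal trajectories}
Let $X$ be a Brownian motion on $\T^d$ with generator $\nu\Delta$. Then
\begin{equation}\label{fk}
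\phi(0,x)=\E_x\exp\Bigl(-\frac1{2\nu}\Bigl[\int_0^TV(t,X_t)\,dt+g(X_T)\Bigr]\Bigr).
\end{equation}
By the Gibbs variational principle, a player starting at $x$ has optimal cost $-2\nu\log\phi(0,x)$. The law of his optimal path is the Wiener measure weighted by the exponential in (\ref{fk}) and normalized. If $X_0$ has law $m_0$, the marginals of this path are $m[V](t)$. This defines $m[V]$ for any measurable $V$ bounded from below, provided that $\phi(0,\cdot)>0$ $m_0$-a.e. Given its values at times $a<b$, the optimal path on $[a,b]$ is a Brownian bridge weighted by $\exp(-\frac1{2\nu}\int_a^bV)$ and normalized.

\paragraph{Notions of solution}
Set $V_i=F_i(\cdot,\cdot,m)$. We call $m$ an \emph{equilibrium with finite costs} if, for each $i$, $\phi_i(0,\cdot)>0$ $m_{i,0}$-a.e.\ and $m_i=m[V_i]$. We call $(u,m)$ a \emph{weak solution} if, for each $i$,
\begin{itemize}
\item $u_i,m_i\in C([0,T];L^1(\T^d))$, $m_i\ge0$, and $u_i$ is bounded from below;
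\item $(1+m_i)(|Du_i|^2+|V_i|)\in L^1(Q)$;
\item (\ref{hj})--(\ref{fp}) hold in the sense of distributions, and (\ref{bc}) holds.
\end{itemize}
This is the class of solutions obtained in \cite{AP}, with time reversed.

\begin{remark}\label{r:bdd}\rm
If a weak solution has smooth data and $V_i$ is bounded for some $i$, then $m_i=m[V_i]$. Indeed, $u_i$ is bounded from above by comparison with the heat equation. Hence the chain rule applies and $e^{-u_i/2\nu_i}$ solves (\ref{hc}). So $Du_i$ is bounded, and (\ref{fp}) has a unique solution.
\end{remark}

\section{Running assumptions and statement of the main results}\label{s:main}
Throughout, we assume that
\begin{itemize}
\item each $g_i$ is continuous and each $m_{i,0}$ is a bounded probability density;
\item each $F_i$ is continuous on $\overline Q\times\R_+^K$, and for some $C_0$ and $\alpha\ge0$,
\begin{equation}\label{growth}
-C_0\le F_i(t,x,m)\le C_0(1+|m|)^\alpha .
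\end{equation}
\end{itemize}

\begin{theorem}\label{t:ex}
Let $\alpha<4$. For all $d,K\ge1$, $T>0$ and $\nu_i>0$, system (\ref{hj})--(\ref{bc}) has a weak solution which is an equilibrium with finite costs and satisfies
\[
\|u_i\|_{L^\infty(Q)}+\|m_i\|_{L^\infty(Q)}\le C .
\]
The constant depends only on $d,K,T,\alpha,C_0$ and on the numbers $\nu_i$, $\|g_i\|_\infty$, $\|m_{i,0}\|_\infty$. If the $F_i$ are locally H\"older continuous, this solution is classical in $Q$.
\end{theorem}

\begin{theorem}\label{t:non}
Let $\alpha>4$, $d\ge1$, $T>0$ and $\nu>0$. There exist an integer $K$, smooth positive initial densities and continuous functions $F_i=F_i(m)$ with $0\le F_i\le C_0(1+|m|)^\alpha$ such that (\ref{hj})--(\ref{bc}), with $\nu_i=\nu$ and $g_i=0$, has neither a weak solution nor an equilibrium with finite costs.
\end{theorem}

\begin{remark}\rm
For the games of Theorem~\ref{t:non}, no scheme can converge to a weak solution, so the main theorem of \cite{AP} does not extend to several populations without a further assumption. In our examples $K$ is large and depends on $\alpha$, $d$ and $\nu T$, and we do not claim that the couplings are smooth. We do not settle the case $\alpha=4$, the threshold for a fixed $K\ge2$, or the case of non-quadratic Hamiltonians.
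\end{remark}

\section{A priori estimates}\label{s:est}
In this section and the next one, we assume without loss of generality that $3\le\alpha<4$, and we set
\[
\delta=(4-\alpha)/15\in(0,1/15].
\]
Constants depend only on the quantities listed in Theorem~\ref{t:ex}. The main estimate uses the coupling only through an inequality.

\begin{proposition}\label{p:main}
Let $V_i\ge0$, $g_i\ge0$ and $m_{i,0}>0$ be smooth, and let $(u_i,m_i)$ be given by (\ref{hc}). If $V_i\le C_0(1+|m|)^\alpha$ in $Q$ for all $i$, then
\[
\Lambda:=1+\max_i\max_xu_i(0,x)\le C .
\]
\end{proposition}

We work under these assumptions until the end of \S~\ref{s:init}.

\subsection{First estimates}
A \emph{crowd} is a smooth pair $(\rho,j)$, defined on a time interval times a torus, with $\rho>0$ and $\partial_t\rho+\diver j=0$. Its \emph{mass} is $\mu=\int\rho\,dx$. Its \emph{energy} is the space-time integral of
\[
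e=\frac{|j|^2+|D\rho|^2}{\rho}.
\]

\begin{lemma}\label{l:loc}
Let $x_0\in\T^d$, $0<t_0\le T$, $R\ge\sqrt{\Lambda t_0}$ and $\bar R=\min(R,1)$. There is a crowd on $[0,t_0]\times\T^d$, with mass at most $C\bar R^d$ and energy at most $C\bar R^d(\Lambda+|\log\bar R|)$, such that $|m|\le K+\rho$ in $[0,t_0]\times B_R(x_0)$.
\end{lemma}
\begin{proof}
Let $A$ be a large constant. Take a smooth $\omega$ with $0<\omega\le1$, $\omega=1$ on $B_{(A+1)R}(x_0)$ and $\int\omega\le C\bar R^d$. Let $\rho_i$ solve (\ref{fp}) with the same $u_i$ and initial value $\omega m_{i,0}$. Its mass $\mu_i$ is at most $C\bar R^d$. Since $V_i\ge0$, $\phi_i\le1$ and $\phi_i(0)\ge e^{-\Lambda/2\nu_i}$, we have in $[0,t_0]\times B_R(x_0)$
\[
m_i-\rho_i\le Ce^{\Lambda/2\nu_i}\,e^{\nu_it\Delta}(1-\omega)\le Ce^{\Lambda/2\nu_i-cA^2\Lambda}\le1
\]
if $A$ is large enough. Testing the Bellman equation with $\rho_i$ gives $\frac12\iint\rho_i|Du_i|^2\le\Lambda\mu_i$. Testing the equation of $\rho_i$ with $\log\rho_i$ and using Jensen's inequality at time $t_0$ gives
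\[
\frac{\nu_i}2\iint\frac{|D\rho_i|^2}{\rho_i}\le\frac1{2\nu_i}\iint\rho_i|Du_i|^2+C\mu_i-\mu_i\log\mu_i .
\]
Take $\rho=\sum_i\rho_i$ and $j=-\sum_i(\nu_iD\rho_i+\rho_iDu_i)$, and use the subadditivity of $(\rho,j)\mapsto|j|^2/\rho$.
\end{proof}

\emph{Rescaling by} $r\le1/4$ means using the variables $t/r^2$ and $(x-x_0)/r$, without changing the values of $u$ and $\rho$. It multiplies $V$ by $r^2$ and $j$ by $r$. It multiplies the mass and the energy by $r^{-d}$. The new torus has side at least $4$. In the lemmas below, the torus is any such torus, and the constants do not depend on its size.

\subsection{A weighted inequality for the Bellman equation}
Let $\nu$ be one of the $\nu_i$, and let $u$ be a smooth solution of
\begin{equation}\label{hjV}
-\partial_tu-\nu\Delta u+\tfrac12|Du|^2=V\ge0 .
\end{equation}
For $c\in\R$ and $k\ge\max(1,4\nu)$, set
\begin{equation}\label{v}
v=\theta\Bigl(\frac{u-c}k\Bigr),\qquad\theta(s)=\frac1{1+e^s}.
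\end{equation}
Since $\theta'<0$ and $|\theta''|\le|\theta'|\le1/4$, we have $0<v<1$ and
\begin{equation}\label{vineq}
\partial_tv\le-\nu\Delta v-k|Dv|^2+V/k .
\end{equation}
Fix a smooth $\chi_0:\R_+\to[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[8,\infty)$. Given a crowd and $M\ge1$, put $\chi=\chi_0(\rho/M)^2$.

\begin{lemma}\label{l:w}
Let $N$ be a Lipschitz function with $0\le N\le C$ and $\partial_tN+\diver Z=f$. Set $W=N\chi$. Then for $t_1<t_2$,
\[
\int(Wv)(t_2)-\int(Wv)(t_1)+\frac k2\int_{t_1}^{t_2}\!\!\int W|Dv|^2\le C\mathcal R,
\]
where
\[
\mathcal R=\int_{t_1}^{t_2}\!\!\int\Bigl[|f|+\frac eM+1_{\{\rho\ge4M\}}\bigl(|Z|^2+|DN|^2\bigr)+\frac1k\Bigl(\frac{|Z+\nu DN|^2}N+WV\Bigr)\Bigr].
\]
\end{lemma}
\begin{proof}
Primes denote derivatives of $\chi$ with respect to $\rho$. With $\tilde Z=\chi Z+N\chi'j$, we have
\[
\partial_tW+\diver\tilde Z=\tilde f:=\chi f+Z\cdot D\chi+\chi'j\cdot DN+N\chi''j\cdot D\rho .
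\]
By (\ref{vineq}) and Young's inequality,
\[
\frac d{dt}\int Wv+\frac k2\int W|Dv|^2\le\int|\tilde f|+\frac1k\int\Bigl(\frac{|\tilde Z+\nu DW|^2}{2W}+WV\Bigr).
\]
The functions $\chi'$ and $\chi''$ vanish unless $4M\le\rho\le8M$, and satisfy $|\chi'|^2\le C\chi/M^2$ and $|\chi''|\le C/M^2$. Hence
\begin{gather*}
|\tilde f|\le|f|+1_{\{\rho\ge4M\}}\bigl(|Z|^2+|DN|^2\bigr)+Ce/M,\\
|\tilde Z+\nu DW|^2/W\le2|Z+\nu DN|^2/N+Ce/M ,
\end{gather*}
and the claim follows.
\end{proof}

\subsection{Partial balayage of a moving crowd}
Let $(\rho,j)$ be a crowd of mass $\mu$, and let $M>\mu$. At each time, let $P_M$ minimize $\int\frac12|DP|^2+(M-\rho)P$ among the functions $P\ge0$. By the regularity theory of the obstacle problem \cite[Chapter~1]{Fr}, $P_M(t)\in C^{1,1}$, and
\[
b_M:=\rho+\Delta P_M\le M,\qquad b_M=M\ \hbox{ in }\ \Omega_M:=\{P_M>0\}.
\]
The function $b_M$ is the partial balayage of $\rho$. It has mass $\mu$ and equals $\rho$ a.e.\ outside $\Omega_M$, so $b_M\ge\min(\rho,M)$. Since $M>\mu$, we have $\min P_M=0$. Thus $P_M$ is unique and, by compactness, continuous in $(t,x)$.

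We recall two standard consequences of Kato's inequality $\int_{\{q>0\}}\Delta q\le0$. First, $P_{M'}\le P_M$ if $M'>M$, since $q=P_{M'}-P_M$ satisfies $\Delta q>0$ where $q>0$. Second, let $(\tilde P,\tilde b)$ correspond to another density $\tilde\rho$ and to the same $M$, and let $q=P_M-\tilde P$. Then $q(b_M-\tilde b)\ge0$, and $\Delta q=0$ a.e.\ on $\{q=0\}$. Hence $\|b_M-\tilde b\|_1\le\|\rho-\tilde\rho\|_1$. Applied to translations, this gives the total variation bound
\begin{equation}\label{bv}
\int|Db_M|\le\int|D\rho| .
\end{equation}

\begin{lemma}\label{l:bal}
The map $t\mapsto b_M(t)$ is Lipschitz in $H^{-1}$. There is a field $y_M$ with $\partial_t(b_M/M)+\diver y_M=0$ such that, for a.e.\ $t$ and all $M'>\mu$,
\[
\max\Bigl(\int\rho|y_M|^2,\ \int b_{M'}|y_M|^2\Bigr)\le M\int|y_M|^2\le\int\frac{|j|^2}\rho .
\]
\end{lemma}
\begin{proof}
Let $\partial^h$ be a difference quotient in time, and solve $-\Delta\Phi_h=\partial^hb_M$ with $\int\Phi_h=0$. Since $\partial^hb_M\,\partial^hP_M\ge0$,
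\[
\int|D\Phi_h|^2=\int\Phi_h\,\partial^h\rho-\int\partial^hb_M\,\partial^hP_M\le\int\Phi_h\,\partial^h\rho .
\]
This proves the Lipschitz continuity. For a.e.\ $t$, therefore, $\Phi_h$ converges in $H^1$ to a solution $\Phi$ of $-\Delta\Phi=\partial_tb_M$, and
\begin{equation}\label{Phi}
\int|D\Phi|^2\le\int j\cdot D\Phi .
\end{equation}
As $P_M$ is continuous, $\Phi$ is harmonic in $\Omega_M$. So $s=|D\Phi|^2\in L^1$ is subharmonic there.

We now use the quadrature argument of \cite{Sa}. Let $q\in C^{1,1}$ be nonnegative and vanish outside $\Omega_M$. We claim that $\int s\Delta q\ge0$. Take a smooth convex function $h_\epsilon$ with $h_\epsilon=0$ on $[0,\epsilon]$, $h_\epsilon'=1$ on $[2\epsilon,\infty)$ and $h_\epsilon''\le C/\epsilon$. Then $h_\epsilon(q)$ is nonnegative and compactly supported in $\Omega_M$. Moreover $|Dq|^2\le C_q\,q$, as for any nonnegative $C^{1,1}$ function. Hence
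\[
0\le\int s\,\Delta h_\epsilon(q)\le\int s\,h_\epsilon'(q)\Delta q+C'_q\int_{\{\epsilon<q<2\epsilon\}}s ,
\]
and the claim follows as $\epsilon\to0$.

The choice $q=P_M$ gives $\int\rho s\le\int b_Ms\le M\int s$. For $M'>M$, the choice $q=P_M-P_{M'}$ gives $\int b_{M'}s\le M\int s$, which is obvious for $M'\le M$. Finally, (\ref{Phi}) and the Cauchy--Schwarz inequality yield $(\int s)^2\le M\int s\,\int|j|^2/\rho$. Take $y_M=D\Phi/M$.
\end{proof}

\section{From local estimates to existence}\label{s:ex}
Let $\xi=(1-|x|^2)_+^2$, let $\pi$ be the probability measure proportional to $\xi\,dx$, and let $\pi_r$ be its image under $x\mapsto x_0+rx$. Since $\pi_{r/2}\le C\pi_r$, we can fix $\kappa=\kappa(d)\in(0,1/2)$ such that, for every set $A$,
\begin{equation}\label{half}
\pi_r(A)\ge1-\kappa\quad\Longrightarrow\quad\pi_{r/2}(A)\ge\kappa .
\end{equation}

\subsection{Propagation of sublevel sets}
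In this paragraph, $u$ solves (\ref{hjV}) on a time interval $I=[a,b]$, and $(\rho,j)$ is a crowd such that $V\le C(1+\rho)^\alpha$ in $I\times B_1$.

\begin{lemma}\label{l:win}
There are constants $E_0$ and $C$ with the following property. Let $E\ge E_0$ and $\tau:=b-a=E^{\delta-1}$. Assume that the crowd has mass $\mu\le E^\delta$ and energy at most $E$. Then, for every $c$,
\[
\pi\{u(b)\le c\}\ge\kappa\quad\Longrightarrow\quad\pi\{u(a)\le c+C/\tau\}\ge1-\kappa .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the weight.} Put
\[
\ell=E^{-3/2},\qquad M_0=E^{2/3+2\delta},\qquad M_q=2^qM_0 .
\]
Choose $q_*$ so that $M:=M_{q_*}\in[E^{1+\delta},2E^{1+\delta})$. Then
\[
\lambda:=\sum_{q=0}^{q_*}\frac{8^q}{M_q}\le\frac{2M^2}{M_0^3}\le8E^{-4\delta}.
\]
Let $\eta$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2/\ell^2})$, periodized. It is even and satisfies $|D\eta|\le\eta/\ell$. A bar denotes convolution with $\eta$. Apply Lemma~\ref{l:bal} to the crowd $(\bar\rho,\bar\jmath)$, which satisfies $\int|\bar\jmath|^2/\bar\rho\le\int e$. Write $b_q,\Omega_q,y_q$ for the objects at level $M_q$. With $w_q=7\cdot8^{-q-1}$, define
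\[
n=1-\sum_{q=0}^{q_*}w_q\frac{b_q}{M_q},\qquad z=-\sum_{q=0}^{q_*}w_qy_q .
\]
Then $\partial_tn+\diver z=0$ and $n_*:=8^{-q_*-1}\le n\le1$. Where $\bar\rho\ge M_q$, we have $b_p=M_p$ for all $p\le q$. Therefore
\begin{equation}\label{nup}
n\le C\bigl(M_0/\min(\bar\rho,M)\bigr)^3,\qquad n=n_*\ \hbox{ where }\bar\rho\ge M .
\end{equation}
Outside $\Omega_q$, with $q<q_*$, we have $b_{q+1}=\bar\rho\le M_{q+1}/2$, and so $n\ge w_{q+1}/2$. Thus
\[
\frac1n\le C+C\sum_q8^q1_{\Omega_q}\le C+C\sum_q\frac{8^q}{M_q}b_q .
\]
By Jensen's inequality, Lemma~\ref{l:bal}, and the bounds $\lambda\mu\le C$ and $\lambda\ge1/M_0$, we obtain at a.e.\ time
\begin{equation}\label{nz}
\int_{B_1}\frac1{\bar n}\le C,\qquad\int\frac{|\bar z|^2}{\bar n}\le C\lambda\int e,\qquad\int|\bar z|^2\le\frac1{M_0}\int e,\qquad\int\rho|\bar z|^2\le\int e .
\end{equation}
For the last one, we used $\int\rho|\bar z|^2\le\int\bar\rho|z|^2$. Since $|D\bar n|\le\bar n/\ell$, inequality (\ref{bv}) gives
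\begin{equation}\label{fish}
\int\frac{|D\bar n|^2}{\bar n}\le\frac1{\ell M_0}\int|D\rho| .
\end{equation}

\emph{Step 2: errors due to the convolution.} By Minkowski's inequality,
\[
\bigl|\sqrt{\rho(x)}-\sqrt{\bar\rho(y)}\bigr|^2\le\int\eta(y-x')\bigl|\sqrt{\rho(x)}-\sqrt{\rho(x')}\bigr|^2dx' .
\]
The left hand side is at least $\rho(x)/4$ when $\rho(x)\ge4\bar\rho(y)$. Hence
\begin{equation}\label{moll}
\iint\eta(x-y)\,\rho(x)\,1_{\{\rho(x)\ge4\bar\rho(y)\}}\,dx\,dy\le C\ell^2\int e .
\end{equation}
By (\ref{nup}), $|D\bar n|^2=|D\eta*(n-n_*)|^2\le\ell^{-2}\,\eta*1_{\{\bar\rho<M\}}$. Together with (\ref{moll}) and (\ref{nz}), this gives
\begin{equation}\label{cross}
\int_{\{\rho\ge4M\}}\bigl(|\bar z|^2+|D\bar n|^2\bigr)\le\frac CM\int e .
\end{equation}
If $\rho(x)\le\min(4\bar\rho(y),8M)$, then (\ref{nup}) gives $n(y)\le C\min(1,M_0/\rho(x))^3$, and so $n(y)\rho(x)^\alpha\le CM_0^{\alpha-1}\rho(x)$. The other pairs $(x,y)$ with $\rho(x)\le8M$ are covered by (\ref{moll}). Thus
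\begin{equation}\label{pot}
\int\xi\bar n\chi V\le C+C\mu M_0^{\alpha-1}+C\ell^2M^{\alpha-1}\int e .
\end{equation}

\emph{Step 3: the weighted inequality.} Apply Lemma~\ref{l:w} with $N=\xi\bar n$, $Z=\xi\bar z$, $f=\bar z\cdot D\xi$, any level $c$ and any $k\ge1/\tau$. Note that $|D\xi|^2\le C\xi$ and $\int_I\int|D\rho|\le\sqrt{\mu\tau E}\le E^\delta$. The above estimates give
\[
\mathcal R\le C\Bigl[\sqrt{\frac{\tau E}{M_0}}+\frac{E+\tau\mu}M\Bigr]+\frac Ck\Bigl[\lambda E+\frac{E^\delta}{\ell M_0}+\tau+\tau\mu M_0^{\alpha-1}+\ell^2M^{\alpha-1}E\Bigr].
\]
The first bracket is at most $CE^{-\delta}$. Since $\alpha-1=3-15\delta$, the terms in the second one are bounded, up to constants, by
\[
E^{1-4\delta},\qquad E^{5/6},\qquad1,\qquad E^{1-2\delta},\qquad E^{1-12\delta}.
\]
Hence $\mathcal R\le CE^{-\delta}$. At each time, $\int|W-\xi|\le C\mu/M_0\le CE^{-\delta}$. Therefore
\begin{equation}\label{mono}
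\int v(t_1)\,d\pi\ge\int v(t_2)\,d\pi-CE^{-\delta},\qquad a\le t_1\le t_2\le b,
\end{equation}
and $\int_I\int W|Dv|^2\le C/k$. With the first bound in (\ref{nz}), we get
\[
\frac1\tau\int_I\int\xi|D(\chi v)|\le\frac C{\sqrt{k\tau}}+\frac{CE^\delta}{\tau M}\le\frac C{\sqrt{k\tau}}+CE^{-\delta}.
\]
On the segment $[x,y]$ we have $\xi\ge\xi(x)\xi(y)$. This yields the usual weighted Poincar\'e inequality $\iint|w(x)-w(y)|\,d\pi\,d\pi\le C\int\xi|Dw|$. Apply it to $w=\chi v$, and use $\int(1-\chi)\le\mu/M$. We find a time $t'\in I$ such that
\begin{equation}\label{osc}
\int\Bigl|v(t')-\int v(t')\,d\pi\Bigr|\,d\pi\le\frac C{\sqrt{k\tau}}+CE^{-\delta}.
\end{equation}

\emph{Step 4: conclusion.} Let $\epsilon=\kappa^2/14$. Take $k=A/\tau$, with $A$ and $E_0$ so large that the errors in (\ref{mono}) and (\ref{osc}) are at most $\epsilon$. By assumption $\int v(b)\,d\pi\ge\kappa/2$, so $\int v(t')\,d\pi\ge\kappa/3$. By (\ref{osc}), $v(t')\ge\kappa/6$ outside a set of $\pi$-measure at most $6\epsilon/\kappa$. Outside this set, $u(t')\le c+k\log(6/\kappa)$.

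Now define $\tilde v$ by (\ref{v}) with the level $\tilde c=c+k\log(6/(\kappa\epsilon))$. Then $\tilde v(t')\ge1-\epsilon$ outside the same set. Inequality (\ref{mono}) for $\tilde v$ gives
\[
\pi\{u(a)>\tilde c\}\le2\int(1-\tilde v(a))\,d\pi\le4\epsilon+12\epsilon/\kappa\le\kappa .
\]
\end{proof}

\begin{corollary}\label{c:it}
Let $I=[a,b]$ be arbitrary and $L\ge E_0$. If the crowd has mass at most $L^\delta$ and energy at most $\mathcal E$, then the conclusion of Lemma~\ref{l:win} holds with $C/\tau$ replaced by
\[
C\bigl(|I|^{-1}+|I|L^2+\mathcal EL^{-\delta}\bigr).
\]
\end{corollary}
\begin{proof}
For an interval $J$, set $E_J=|J|^{-1/(1-\delta)}$, and let $\mathcal E(J)$ be the energy on $J$. Starting from $I$, bisect every interval $J$ such that $E_J<\max(L,\mathcal E(J))$. The process stops, and Lemma~\ref{l:win} applies successively to the final intervals. It remains to bound the sum of their inverse lengths.

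If $I$ is not bisected, this sum is $|I|^{-1}$. Otherwise, by summing geometric series, it is at most $8\sum|J|^{-1}$, where $J$ ranges over the minimal bisected intervals. These do not overlap. If $E_J<L$, then $|J|^{-1}\le L\le L^2|J|$. If $E_J\ge L$, then $|J|^{-1}=E_J^{1-\delta}\le L^{-\delta}\mathcal E(J)$.
\end{proof}

\subsection{The estimate at the initial time}\label{s:init}
We now prove Proposition~\ref{p:main}. Fix $i$ and $x_0$, write $u=u_i$ and $\nu=\nu_i$, and assume that $\Lambda$ is large. Set
\[
\beta=\frac\delta{8d},\qquad\gamma=\frac1{4d+9},\qquad t_r=r^2\Lambda^{\beta-1},\qquad L=\Lambda^{1/3}.
\]

\emph{Step 1: scales which are polynomial in $\Lambda$.} Rescale by $1/4$, and apply Corollary~\ref{c:it} on the interval corresponding to $[t_{1/4},T]$. We use the crowd of Lemma~\ref{l:loc} with $\bar R=1$, which has mass at most $C$ and energy at most $C\Lambda$. Since $u(T)\le C$, we get
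\[
\pi_{1/4}\{u(t_{1/4})\le C\Lambda^{1-\beta}\}\ge1-\kappa .
\]
Let $r_*$ be the largest dyadic number $r\le1/4$ with $t_r\le\Lambda^{-1/\gamma}$. Then $|\log r_*|\le C\log\Lambda$. For dyadic $r\in(r_*,1/4]$, use Lemma~\ref{l:loc} with $t_0=t_r$ and $R=r\Lambda^{\beta/2}$, and rescale by $r$. The mass is at most $C\Lambda^{\delta/16}\le L^\delta$, the energy is at most $C\Lambda^{1+\delta/16}$, and $[t_{r/2},t_r]$ becomes an interval of length $\frac34\Lambda^{\beta-1}$. By Corollary~\ref{c:it} and (\ref{half}),
\[
\pi_r\{u(t_r)\le c\}\ge\kappa\quad\Longrightarrow\quad\pi_{r/2}\{u(t_{r/2})\le c+C\Lambda^{1-\beta}\}\ge\kappa .
\]
With $t_*=t_{r_*}$, it follows that
\begin{equation}\label{star}
\pi_{r_*}\{u(t_*)\le c_*\}\ge\kappa,\qquad c_*=C\Lambda^{1-\beta}\log\Lambda .
\end{equation}

\emph{Step 2: smaller scales.} Take $x_0=0$ and extend $u$ periodically to $\R^d$. Define $v$ by (\ref{v}) with $c=c_*$. Let $G(t,\cdot)$ be the centered Gaussian density with covariance $s(t)^2\,{\rm Id}$, where
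\[
s(t)^2=2\nu t+a^2t^2,\qquad a=r_*/t_*,\qquad a^2t_*=\Lambda^{1-\beta}.
\]
Since $r_*\le s(t_*)\le2r_*$, (\ref{star}) implies $\int(Gv)(t_*)\ge c_0$ for some $c_0=c_0(d)>0$. The flux $Z_G=Gx\dot s/s$ satisfies
\begin{equation}\label{gauss}
\partial_tG+\diver Z_G=0,\qquad\int\frac{|Z_G+\nu DG|^2}G=\frac{d\,a^4t^2}{s^2}\le da^2 .
\end{equation}

Fix $t\le t_*$, so that $\Lambda\le t^{-\gamma}$. Use Lemma~\ref{l:loc} with $t_0=t$ and $R=t^{1/2-\gamma}$. Rescale by $\sqrt t$, keeping $G$ normalized, and work on the rescaled interval $[1/2,1]$. The crowd has mass at most $Ct^{-d\gamma}$ and energy at most $Ct^{-(d+1)\gamma}$. Moreover, $\nu\le s^2\le Ct^{-\gamma}$ and $0\le\dot s/s\le2$, so $G$, $DG$ and $Z_G$ are bounded by a constant.

Let $\zeta$ be a cut-off function supported in $B_{t^{-\gamma}}$, equal to $1$ on the ball of half this radius, with $|D\zeta|\le Ct^\gamma$. Apply Lemma~\ref{l:w} with
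\[
N=\zeta^2G,\qquad Z=\zeta^2Z_G,\qquad f=Z_G\cdot D\zeta^2,\qquad M=t^{-(d+2)\gamma}.
\]
At each time, $\int|f|+\int(1-\zeta^2)G\le Cst^\gamma\le Ct^{\gamma/2}$ and $|\{\rho\ge4M\}|\le Ct^{2\gamma}$. Also $\iint e/M\le Ct^\gamma$ and $G|D\zeta|^2\le Ct^{2\gamma}G$. On the support of $W$, the rescaled cost is at most $CtM^4=Ct^\gamma$. Using (\ref{gauss}), and returning to the original variables, we obtain
\[
\int(Gv)(t)-\int(Gv)(t/2)\le Ct^{\gamma/2}+Ca^2t/k .
\]
Summing over $t=2^{-q}t_*$, $q\ge0$, gives
\[
v(0,x_0)\ge c_0-C\Lambda^{-1/2}-C\Lambda^{1-\beta}/k .
\]
If $k$ is a large multiple of $\Lambda^{1-\beta}$, the right hand side is at least $c_0/2$. Hence $u(0,x_0)\le c_*+k\log(2/c_0)$. As $i$ and $x_0$ are arbitrary, $\Lambda\le C\Lambda^{1-\beta}\log\Lambda$. This proves Proposition~\ref{p:main}.

\subsection{Proof of Theorem~\ref{t:ex}}
Adding affine functions of time to the $u_i$, we may assume that $F_i\ge0$ and $g_i\ge0$. Approximate $F_i$ locally uniformly by smooth bounded functions $F_i^n\ge0$ which satisfy (\ref{growth}) uniformly in $n$. Approximate $g_i$ uniformly by smooth nonnegative functions, and $m_{i,0}$ in $L^1$ by smooth positive densities with a uniform bound.

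The map $(V_i)_i\mapsto\bigl(F_i^n(\cdot,\cdot,m[V_1],\dots,m[V_K])\bigr)_i$ is continuous and compact on a large ball of $C(\overline Q)^K$, which it preserves. It has a fixed point $V^n$ by Schauder's theorem, and $V^n$ is smooth by parabolic regularity. By Proposition~\ref{p:main} and (\ref{hc}),
\[
m_i^n\le e^{\Lambda/2\nu_i}\|m^n_{i,0}\|_\infty\le C .
\]
Hence $V_i^n$ and $u_i^n$ are uniformly bounded as well. By the linear theory, along a subsequence, $\phi_i^n$ converges uniformly on $\overline Q$ and $\psi_i^n$ converges locally uniformly for $t>0$. The limits solve (\ref{hc}) with the bounded cost $V_i=F_i(\cdot,\cdot,m)$, where $m_i=\phi_i\psi_i$. They give the required solution. The last assertion follows from interior H\"older and Schauder estimates.

\section{Games without solution}\label{s:non}
From now on $\alpha>4$. By rescaling $t$, $u$ and $F$, we assume that $\nu=1/2$. All terminal costs vanish. Until the last step, all initial densities equal $1$.

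We first construct a path of costs along which the populations build thinner and thinner walls. We then add populations which make every point of this path, including its end, inconsistent with an equilibrium.

\subsection{Moving walls}
The costs in this paragraph and the next one depend only on $(t,x_1)$. So we work on the circle, where $|x-y|$ denotes the distance. For a small $\tau>0$, set
\[
\ell_j=\tau^{1-2^{-j-1}},\qquad\hbox{so that}\qquad\ell_0=\sqrt\tau,\qquad\ell_j^2=\tau\ell_{j-1}.
\]
Fix $J\ge1$ with $(1-2^{-J-1})(\alpha/2-1)>1$. Put $\ell=\ell_J/2$ and $L=16(J+2)$. As $\tau\to0$,
\begin{equation}\label{sep}
\ell^{1-\alpha/2}\gg1/\tau,\qquad\min(\ell_j^{1-\alpha/2},1/\tau)\gg1/\ell_j .
\end{equation}
Let $\Gamma(t)$ move on the circle with constant velocity $\pm1/(L\tau)$, and let $w$ be either $1/(2L\tau)$ or $2/(L\tau)$. Given a time $t_c$, define
\[
I_j=\{|t-t_c|\le2(J+2-j)\tau\}\quad(0\le j\le J+1),\qquad I^*=\{|t-t_c|\le2L\tau\}.
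\]
Let $0\le j\le J$ and write $I_j=[a,b]$. The cost $U_j$ is the sum of two parts.
\begin{itemize}
\item The \emph{funnel part} equals $\ell^{-\alpha}$ on the two sets
\begin{gather*}
\{t<a,\ \ \ell/2<|x-\Gamma(a)|-w(a-t)<\ell\},\\
\{t>b,\ \ \ell/2<|x-\Gamma(b)|-w(t-b)<\ell\},
\end{gather*}
and vanishes elsewhere.
\item The \emph{tube part} vanishes if $j=0$. If $j\ge1$, let $y=|x-\Gamma(t)|$. For $t\in I_j$, it equals $y^2/(2\ell_j^4)$ when $y\le\ell_{j-1}/2$, and $\ell_{j-1}^{-\alpha}$ when $\ell_{j-1}/2<y<\ell_{j-1}$. It vanishes elsewhere.
\end{itemize}
Both parts vanish for $|t-t_c|>\frac98L\tau$. Note that $y^2/(2\ell_j^4)\le\tau^{-2}\le\ell_{j-1}^{-\alpha}$ for $y\le\ell_{j-1}$.

\begin{lemma}\label{l:wall}
There is $c=c(\alpha)>0$ such that the following holds for small $\tau$, $0\le j\le J$ and $I^*\subset(0,T)$.
\begin{itemize}
\item[(i)] If $V$ is bounded and equals $U_j$ for $t\in I^*$, then $m[V](t,x)\ge c/\ell_j$ whenever $t\in I_{j+1}$ and $|x-\Gamma(t)|\le\ell_j$.
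\item[(ii)] For a Brownian motion started anywhere at the beginning of $I^*$, we have $\E\exp(-\int_{I^*}U_j(t,X_t)\,dt)\le1/2$.
\end{itemize}
Both statements remain true when the two parts of $U_j$ are replaced by suitable smaller nonnegative continuous functions.
\end{lemma}
\begin{proof}
The \emph{weight} of an event is the expectation of $\exp(-\int U_j)$ on it.

\emph{Step 1: crossing a strip.} Let $\ell\le\varrho\le\sqrt\tau$. Consider a strip of width $\varrho/2$, moving with speed at most $C/\tau$, on which the cost is at least $\varrho^{-\alpha}$. Put $s=\varrho^{1+\alpha/2}$, so that $s/\tau\ll\varrho$. A path which crosses the strip either spends a time $s$ in it, or moves by $\varrho/4$ within a time $s$. For a Brownian motion on an interval of length comparable to $\tau$, the crossing paths therefore have weight at most
\begin{equation}\label{strip}
e^{-s\varrho^{-\alpha}}+C\frac\tau se^{-c\varrho^2/s}\le\exp(-c\varrho^{1-\alpha/2}).
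\end{equation}
The same holds for a real Brownian bridge with bounded endpoints.

\emph{Step 2: the funnels.} We prove (i) conditionally on the positions at both ends of $I^*$. Up to the time $t_c+\frac32L\tau$, the density of the Brownian bridge on the circle with respect to Brownian motion lies between $e^{-C/\tau}$ and $e^{C/\tau}$.

Consider the polygonal path which reaches $\Gamma(a)$ at time $t_c-\frac32L\tau$, rests until time $a$, follows $\Gamma$ until time $b$, and then rests. By the Cameron--Martin formula, a Brownian motion stays within $\ell/2$ of it with probability at least $e^{-C/\tau-C\tau/\ell^2}$. Such a path avoids the funnels and pays at most $C\tau/\ell^2\le C/\tau$. So the total weight is at least $e^{-C/\tau}$.

The quantity $|X_t-\Gamma(a)|-w(a-t)$ is nonpositive at time $a-1/(2w)$. Hence a path with $|X_a-\Gamma(a)|>\ell$ crosses a side of the first funnel. The same argument applies at $b$. By (\ref{strip}) and (\ref{sep}), the event
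\begin{equation}\label{gate}
|X_a-\Gamma(a)|\le\ell,\qquad|X_b-\Gamma(b)|\le\ell
\end{equation}
has probability tending to $1$ under the weighted bridge, uniformly in its endpoints. Since $\Gamma$ travels a distance between $8/L$ and $1/4$ during $I_j$, the event (\ref{gate}) has probability tending to $0$ for a Brownian motion. Its complement has weight tending to $0$. This proves (ii), with $1/4$ in place of $1/2$.

\emph{Step 3: the tube.} Condition on values of $X_a$ and $X_b$ satisfying (\ref{gate}). Except with probability $e^{-c/\tau}$, the unweighted bridge on $I_j$ winds around the circle in the same way as $\Gamma$. In that case $Y=X-\Gamma$ is a real Brownian bridge with endpoints in $[-\ell,\ell]$. For $j=0$, its Gaussian density gives (i).

Let $j\ge1$, and let $\mathcal Z$ be the expectation of $\exp(-\int_{I_j}Y^2/(2\ell_j^4))$ for this real bridge. By Mehler's formula,
\[
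\mathcal Z\ge e^{-C\tau/\ell_j^2}=e^{-C/\ell_{j-1}} .
\]
With this quadratic weight, $Y$ is an Ornstein--Uhlenbeck bridge with stationary variance $\ell_j^2/2$ and relaxation time $\ell_j^2\le\tau$. At a time $t\in I_{j+1}$, its density on $[-\ell_j,\ell_j]$ is therefore at least $c/\ell_j$. Conditionally on any such value of $Y_t$, it stays in $\{|Y|<\ell_{j-1}/2\}$ with probability at least $1/2$, because $\ell_{j-1}/\ell_j$ is a positive power of $1/\tau$. On these paths, the quadratic weight is the true one.

It remains to compare the normalizations. For paths which stay in $\{|Y|<\ell_{j-1}\}$, the true weight is at most the quadratic one. The other paths cross a side of the tube or wind differently. By (\ref{strip}) and (\ref{sep}), the true total weight is at most
\[
\mathcal Z+\exp(-c\ell_{j-1}^{1-\alpha/2})+e^{-c/\tau}\le2\mathcal Z .
\]
This proves (i).

Finally, both parts of $U_j$ are a.e.\ increasing limits of nonnegative continuous functions. The density conditioned on the ends of $I^*$ is a ratio of fundamental solutions. So the last assertion follows, with a smaller $c$, from the continuity recalled in \S~\ref{s:lin}.
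\end{proof}

From now on we use these continuous versions.

\subsection{A cascade of walls}
\begin{proposition}\label{p:path}
Let $Q'=[T/4,3T/4]\times\T^d$. There exist an integer $K_0$ and, for $p\ge1$, indices $i_p\le K_0$, numbers $M_p\ge1$, continuous functions $V_p\ge0$ supported in $Q'$, and Lipschitz functions $\vartheta_p:[0,\infty)\to[0,1]$ with the following properties. Each $\vartheta_p$ vanishes at $0$ and is eventually constant, and only finitely many are nonzero on a bounded interval. Moreover, setting
\[
V_i^\sigma=\sum_{p:\,i_p=i}\vartheta_p(\sigma)V_p\qquad(0\le\sigma\le\infty),
\]
we have:
\begin{itemize}
\item[(a)] $M_p\to\infty$, and $\sum_{p:\,M_p\le M}\|V_p\|_\infty\le CM^\alpha$ for all $M$;
\item[(b)] if $\sigma<\infty$ and $\vartheta_p(\sigma)V_p(t,x)>0$, then $\sum_{i\le K_0}m[V_i^\sigma](t,x)\ge M_p$;
\item[(c)] for some $i$, $\int_0^TV_i^\infty(t,X_t)\,dt=\infty$ a.s.\ for a Brownian motion started at any point.
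\end{itemize}
\end{proposition}
\begin{proof}
Measure time from $T/2$. Let $\tau_k=2^{-k}$ and $h_k=20L\tau_k$, for $k\ge k_0-1$, with $k_0$ large. The \emph{lines of level $k$} are the $2L$ motions $\Gamma(t)=(l\pm t/\tau_k)/L$, $l\in\Z/L\Z$. At times in $2\tau_k\Z$, each of them is at a point through which pass two lines of level $k-1$ and two lines of level $k+1$, one in each direction.

A \emph{piece of level $k\ge k_0$} is a family $(U_0,\dots,U_J)$ as above, with $\tau=\tau_k$, a line $\Gamma$ of level $k$, and $t_c=2n\tau_k$, $n\in\Z$. Its funnels lie along lines of level $k-1$ or $k+1$, according to the choice of $w$. We use the following pieces, for all lines $\Gamma$ of level $k$:
\[
\begin{array}{c|c|c|c}
\hbox{family}&\hbox{funnels along level}&\hbox{inner pieces}&\hbox{outer pieces}\\ \hline
\mathcal D_k&k-1&|t_c|<3h_k&3h_k\le|t_c|\le8h_k\\
\mathcal U_k&k+1&|t_c|<h_k&h_k\le|t_c|\le3h_k
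\end{array}
\]
Each cost $U_j$ is assigned to a population labeled by the letter $\mathcal D$ or $\mathcal U$, the parity of $k$, and $(l,\pm,n,j)$. There are finitely many labels. We add one population with no cost, whose density is $1$.

As $\sigma$ increases, we switch costs on and off one at a time, affinely on successive unit intervals. Within a piece, they are switched on in the order $j=0,\dots,J$, and off in the reverse order. A cost is \emph{active} when its coefficient is positive, and \emph{on} when its coefficient is $1$. First we switch on $\mathcal D_{k_0}$. Then, for $k=k_0,k_0+1,\dots$, round $k$ consists of four steps:
\begin{enumerate}
\item switch on $\mathcal D_{k+1}$;
\item switch on $\mathcal U_k$;
\item switch off the inner pieces of $\mathcal D_k$;
\item if $k>k_0$, switch off the inner pieces of $\mathcal U_{k-1}$.
\end{enumerate}
The interval $I^*$ of a piece is $\{|t-t_c|\le h_k/10\}$. Two outer costs with the same label have disjoint intervals $I^*$. Two inner costs with the same label are never active together. So Lemma~\ref{l:wall} applies to every cost which is on.

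Let the $V_p$ enumerate the nonzero funnel and tube parts, and let the $\vartheta_p$ be their coefficients. When the tube part of $U_j$ is active, $U_{j-1}$ is on. So (b) holds for it with $M_p=c/\ell_{j-1}$. For the funnels of $\mathcal D_{k_0}$, take $M_p=1$.

To treat the other funnels, call level $k$ \emph{complete} if the total density is at least $c/\ell_J$ within distance $\ell_J$ of all its lines, for $|t|\le8h_k$. Here $\ell_J$ is computed with $\tau=\tau_k$. Call the level \emph{hollow} if this holds at least for $h_k\le|t|\le8h_k$. By Lemma~\ref{l:wall}, level $k$ is complete when $\mathcal D_k$ is on, and also when $\mathcal U_k$ and the outer pieces of $\mathcal D_k$ are on. It is hollow when the outer pieces of both families are on. Hence it is complete from the moment when $\mathcal D_k$ is on until the end of step 3 of round $k+1$, and hollow ever after.

It follows that whenever an inner piece outside $\mathcal D_{k_0}$ is active, the level carrying its funnels is complete. Whenever an outer piece outside $\mathcal D_{k_0}$ is active, that level is hollow. This is enough, because the funnels of the outer pieces of $\mathcal D_k$ and $\mathcal U_k$ lie respectively in
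\[
1.45\,h_{k-1}\le|t|\le4.05\,h_{k-1}\qquad\hbox{and}\qquad1.8\,h_{k+1}\le|t|\le6.2\,h_{k+1}.
\]
The values of $\ell_J$ at consecutive levels differ by a factor less than $2$. So (b) holds for the funnels, with $M_p=c/(4\ell)$.

In all cases $\|V_p\|_\infty\le CM_p^\alpha$. Apart from finitely many terms, the $M_p$ form finitely many increasing geometric sequences. This gives (a). A population with an outer label bears infinitely many costs in $V^\infty$, on disjoint intervals. Lemma~\ref{l:wall}(ii) and the Markov property give (c).
\end{proof}

\subsection{Transmitting a signal through local couplings}
Let $\mathcal A$ be the set of measurable functions $f:Q\to[0,1]$ which vanish outside $Q'$. The next lemma makes the fact that $f\ne0$ visible at every point of $Q'$.

\begin{lemma}\label{l:sig}
There is a finite family of populations, whose costs are bounded nonnegative continuous functions of $(t,x)$, of $f(t,x)$ and of their densities at $(t,x)$, and there is a continuous function $S\ge0$ of these densities, with the following properties. For $f\in\mathcal A$, the densities are uniquely determined and continuous. The resulting function $S[f]$ vanishes if $f=0$ a.e., and is positive everywhere on $Q'$ otherwise. Moreover,
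\begin{equation}\label{sig}
\min_{Q'}S[f_n]\to0\quad\Longrightarrow\quad\|f_n\|_{L^1}+\max_{Q'}S[f_n]\to0 .
\end{equation}
\end{lemma}
\begin{proof}
For $l=0,1,2$, let $\varphi_l=\cos2\pi(x_1-l/3)$, and let $\hat m_l=m[f\varphi_l^+]$. If $f\ne0$, then $f\varphi_l^+\ne0$ for some $l$. For this $l$ and $t<T/4$, the function $\phi$ in (\ref{hc}) satisfies
\[
\int\phi(t)\varphi_l\,dx=-\int_t^T\!\!\int e^{-2\pi^2(s-t)}f\,(\varphi_l^+)^2\phi\,dx\,ds<0 .
\]
So $u(t)$ is not constant. If $\hat m_l$ were equal to $1$ on $(0,T/4)\times\T^d$, then (\ref{fp}) would give $\Delta u=0$ there, which is impossible. Being analytic in this strip, $\hat m_l-1$ does not vanish on any open subset of it.

Let $\mathsf p_t$ be the heat kernel of the torus. Since $\mathsf p_t(0)$ is strictly decreasing in $t$, we can cover $\T^d$ by finitely many small balls $B$ such that
\[
\mathsf p_{t+s}(x-y)-\mathsf p_{t-s}(x-y)\le-c<0
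\]
for $x,y\in B$, $s\in[T/16,T/8]$ and $t\in[T/4,3T/4]$. For each ball, take a nonzero continuous function $\omega_B$ with values in $[0,1]$, supported in $[T/16,T/8]\times B$. Let $\check m_B$ be the density of a population with cost
\[
V_B=\epsilon\,\omega_B\min\Bigl(1,\sum_l|\hat m_l-1|\Bigr).
\]
For this cost, $\phi$ and $\psi$ are $1+O(\epsilon)$, and $\phi=1$ on $Q'$. Duhamel's formula for both equations in (\ref{hc}) gives, for $(t,x)\in Q'$,
\[
\check m_B(t,x)-1=\iint V_B(s,y)\bigl[\mathsf p_{t+s}(x-y)-\mathsf p_{t-s}(x-y)+O(\epsilon)\bigr]dy\,ds .
\]
Fix $\epsilon$ small. If $f\ne0$, then $V_B\ne0$, and the right hand side is negative for $x\in B$. So $S=\sum_B|\check m_B-1|$ is positive on $Q'$. If $f=0$, all densities equal $1$ and $S=0$.

The set $\mathcal A$ is weakly-$*$ compact, and $f\mapsto S[f]$ is continuous from it to $C(Q')$. If $\min_{Q'}S[f_n]\to0$, every weak-$*$ limit point of $f_n$ is therefore $0$. Since $f_n\ge0$, (\ref{sig}) follows.
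\end{proof}

\subsection{Proof of Theorem~\ref{t:non}}
\emph{Step 1: the couplings.} Consider together the populations of Proposition~\ref{p:path} and those of Lemma~\ref{l:sig}. Write $\mathsf m=\sum_{i\le K_0}m_i$ and $H(s)=\min(1,(s-1)_+)$. Let $\varsigma:[0,\infty)\to[0,\infty]$ be a continuous function, to be chosen in Step 2, which is infinite exactly at $0$. For $i\le K_0$, define
\begin{align*}
F_i&=\sum_{p:\,i_p=i}\vartheta_p(\varsigma(S))\,V_p(t,x)\,H(16\,\mathsf m/M_p),\\
f&=\sum_p\varepsilon_p\,\vartheta_p(\varsigma(S))\,V_p(t,x)\,\bigl(1-H(4\,\mathsf m/M_p)\bigr),
\end{align*}
where $\varepsilon_p=2^{-p}/(1+\|V_p\|_\infty)$. Insert this $f$ in the costs of Lemma~\ref{l:sig}. The first sum is locally finite and the second converges uniformly. Each $\vartheta_p\circ\varsigma$ is continuous, since $\vartheta_p$ is eventually constant. So all couplings are continuous nonnegative functions of $(t,x,m)$. By (a), they satisfy (\ref{growth}). Note also that
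\begin{equation}\label{defect}
\vartheta_p(\varsigma(S))\,V_p\,\bigl(1-H(16\,\mathsf m/M_p)\bigr)\le f/\varepsilon_p .
\end{equation}

\emph{Step 2: the choice of $\varsigma$.} Suppose that a solution, in either sense, satisfies
\begin{equation}\label{close}
|\varsigma(S)-\sigma|\le\eta\ \hbox{ on }Q',\qquad\|f\|_{L^1}\le\eta,
\end{equation}
for some $\sigma<\infty$ and $\eta\le1$. By (\ref{defect}), its costs satisfy $\|F_i\|_\infty\le C(\sigma)$ and $\|F_i-V_i^\sigma\|_{L^1}\le C(\sigma)\eta$ for $i\le K_0$. Here $C(\sigma)$ is locally bounded and does not depend on $\varsigma$. By Remark~\ref{r:bdd} and the continuity of $V\mapsto m[V]$, there is a nonincreasing function $\eta(\sigma)\in(0,1]$, independent of $\varsigma$, such that (\ref{close}) with $\eta=\eta(\sigma)$ implies
\begin{equation}\label{lower}
m_i\ge\tfrac12\,m[V_i^\sigma]\qquad(i\le K_0).
\end{equation}

Let $\sigma_0=\sigma_1=0$ and $\sigma_{n+1}=\sigma_n+\eta(\sigma_n+1)/3$ for $n\ge1$. Then $\sigma_n\to\infty$ and $\sigma_{n+2}-\sigma_{n-1}\le\eta(\sigma_{n+1})$. By (\ref{sig}), we can choose $1=s_0>s_1>\cdots\to0$ such that, for $n\ge1$ and $f\in\mathcal A$,
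\begin{equation}\label{sn}
\min_{Q'}S[f]\le s_n\quad\Longrightarrow\quad\max_{Q'}S[f]<s_{n-1}\ \hbox{ and }\ \|f\|_{L^1}\le\eta(\sigma_{n+1}).
\end{equation}
Let $\varsigma(s_n)=\sigma_n$, with $\varsigma$ affine between these points and zero on $[s_1,\infty)$.

\emph{Step 3: there is no solution.} Suppose that there is a weak solution or an equilibrium with finite costs. Evaluate $f$ along it. Then $f\in\mathcal A$, and $S=S[f]$ by Remark~\ref{r:bdd}.

Assume first that $f=0$ a.e. Then $S=0$, and (\ref{defect}) gives $F_i=V_i^\infty$ a.e.\ for $i\le K_0$. By (c), some population has $\phi_i(0,\cdot)=0$, so the costs are not finite. Moreover $V_i^\infty\notin L^1(Q)$, because its integral is the expectation of $\int_0^TV_i^\infty(t,X_t)\,dt$ for a uniformly distributed starting point. Both notions of solution are excluded.

Assume now that $f\ne0$. Then $\min_{Q'}S>0$. So all costs are bounded, and all densities are continuous. Pick $(t,x)\in Q'$ with $f(t,x)>0$, and let $\sigma=\varsigma(S(t,x))$. For some $p$,
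\[
\vartheta_p(\sigma)V_p(t,x)>0\qquad\hbox{and}\qquad\mathsf m(t,x)<M_p/2 .
\]
In particular $\sigma>0$, so $s_{n+1}<S(t,x)\le s_n$ for some $n\ge1$. Applying (\ref{sn}) with the indices $n$ and $n+2$, we find $s_{n+2}<S<s_{n-1}$ on $Q'$ and $\|f\|_{L^1}\le\eta(\sigma_{n+1})\le\eta(\sigma)$. So (\ref{close}) holds with $\eta=\eta(\sigma)$. Then (\ref{lower}) and (b) give $\mathsf m(t,x)\ge M_p/2$, a contradiction.

\emph{Step 4: removing the dependence on $(t,x)$.} Add $2d$ populations with zero cost and initial densities $1+\frac12\cos2\pi x_l$ and $1+\frac12\sin2\pi x_l$, $1\le l\le d$. In any solution, their densities are
\[
1+\tfrac12e^{-2\pi^2t}\cos2\pi x_l,\qquad1+\tfrac12e^{-2\pi^2t}\sin2\pi x_l .
\]
These functions embed $\overline Q$ in $\R^{2d}$. Using polar coordinates, the inverse map extends continuously to a neighborhood of the image, with values in $\overline Q$. Substitute this extension for $(t,x)$ in the couplings, and multiply them by a cut-off function supported in the neighborhood and equal to $1$ on the image. The new couplings are continuous, nonnegative, depend on $m$ only and satisfy (\ref{growth}). A solution of the new game would give a solution of the previous one. This completes the proof of Theorem~\ref{t:non}.

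\end{document}
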